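# Perturb, Then Advertise in Few Waves: Smoothed Bounds on the Switches of Optimal Budget Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of a budget over time to $m$ advertising channels that act on $n$ agents in an undirected consensus network. Costs are linear, or concave with constant rate limits. The known general bounds on the number of switches of an optimal control are linear in $n$. We show that this worst case disappears when a small random linear term is added to an objective with Lipschitz gradient, concave or not. Suppose that the data are polynomially bounded and the noise has inverse-polynomial size. Then, with high probability and for all budgets at once, the perturbed problem has an exactly optimal bang-bang control with few switches. The number per channel is $O(m\log n)$ if the weighted degrees and the horizon are bounded. It is $O(m\log^3n)$ on any undirected network if the channel gains are also perturbed. For linear objectives, the latter bound becomes $O(\log^2n)$. These statements follow from bounds that apply to arbitrary fixed gains. In the linear case, examples attain those bounds up to constant factors. Without the noise, $n$ switches can be necessary.

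## I. Introduction

An advertiser reaches people directly through its channels, and indirectly through the conversations that follow. The value of a channel therefore changes over the course of a campaign, and a good schedule may turn it on and off repeatedly. The number of these switches determines how many parameters are needed to describe the schedule, and whether it can be carried out in practice.

Eshghi et al. [1] modeled this problem with linear consensus dynamics. Their main theorem states that, on a class of *disciplined* channels, optimal controls are bang-bang, and it bounds the number of switches by a spectral count that is generically $n-1$. For linear objectives they give a second bound, whose value they find numerically to be far below $n$ on random instances. They leave unproved that the number of switches is typically small.

Two obstacles stand in the way of a proof. First, the switches are zeros of an exponential sum whose exponents, the Laplacian eigenvalues, can be clustered or separated in any way. Second, for a nonlinear objective, the coefficients of this sum depend on the optimal terminal state. The optimizer reacts to any noise that we add and can cancel part of it, so results on random exponential sums do not apply.

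*Contributions:* We bound the number of switches of exact optimizers of a randomly perturbed objective (Theorem 1). The number of agents, the smoothness of the objective, and the noise level enter through a single logarithm. The bounds also depend on the number of channels, on the horizon measured in the network's fastest time scale, and, in one version, on how evenly a channel excites the network's modes. No channel needs to be disciplined. For polynomially bounded data, a fixed number of channels, and perturbed gains, the bound $n-1$ becomes $O(\log^3n)$.

The main step is deterministic. An exponential sum with many zeros must have a coefficient vector that is almost orthogonal to a *fixed* subspace of large dimension (Lemma 4). The reachable set has too little metric entropy for the optimizer to cancel the noise on that subspace.

We also show that the noise cannot be omitted, that the dependence on the number of channels cannot be removed, and that both bounds for linear objectives have the right order. For nonlinear objectives and a fixed number of channels, one logarithmic factor separates our upper and lower bounds.

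## II. Literature Review

*Control of opinion propagation:* We use the model and the threshold rule of [1]. Related work treats impulsive campaigns [2] and the timing of influence in voter-type models [3].

*Linear optimal control:* The bound $n-1$ for time-optimal control of systems with real spectrum is classical [4]. So is the representation of moments by bang-bang functions [5], on which our Lemma 1 is based. Dalin, Ovseevich, and Margaliot [6] study the growth of the switching count with the horizon when the spectrum is complex. Rounding methods [7] give bang-bang approximations of a prescribed control, whereas our bounds concern exact optimizers. We know of no earlier bound of this kind that is sublinear in $n$ for a general nonlinear objective.

*Zeros of random functions:* Littlewood and Offord [8] obtained $O(\log^2n)$ real zeros for random polynomials by combining Jensen's formula with small-ball estimates. Our proof for linear objectives follows that method. Binomial variances give square-root growth [9], which inspired our Example 3. For Gaussian polynomials with $n$ arbitrary monomials, the sharp bound on the expected count is of order $\sqrt n$ [10]. In these works the coefficients are not chosen by an optimizer that sees the noise.

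*Smoothed analysis:* The viewpoint is due to Spielman and Teng [11], and the bounded-density noise model follows [12]. See [13] for its use in real root finding. Pairing a net with a small-ball estimate is standard in random matrix theory [14]. Our choices of interpolation nodes are discrete weighted Fekete and Leja points [15].

## III. System Model Description

### A. Notation

Vector norms are Euclidean unless marked, matrix norms are operator norms, and $[n]=\{1,\dots,n\}$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Controls that agree almost everywhere are identified.

### B. Dynamics

Let $L$ be the Laplacian of a connected, undirected, weighted graph on $n\ge2$ agents. Channel $k\in[m]$ has a gain vector $b_k\in\mathbb R^n$ and a utilization $u_k$. Opinions obey

$$\dot x=-Lx+\sum_{k=1}^m b_ku_k+e$$

on $[0,T]$, with a given initial state and a given integrable drift $e$. We index controls by the *time to go* $\tau=T-t$. The terminal state is then

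$$x^u=x^{0}+\sum_{k=1}^m\int_0^Te^{-\tau L}b_k\,u_k(\tau)\,d\tau, \tag{1}$$

where $x^0$ is the terminal state without advertising.

### C. Admissible Control Strategies

Controls are measurable and satisfy $0\le u_k(\tau)\le\bar u_k(\tau)$, where the rate limit $\bar u_k$ is continuous with maximum $U_k$. A control is *feasible* if it also meets the budget $r>0$:

$$\sum_{k=1}^m\int_0^Tc_k(u_k(\tau))\,d\tau\le r.$$

**Assumption 1.** Each $c_k$ is continuous and $c_k(0)=0$. There is $v_k\ge0$ such that, for every $\tau$, we have $c_k(u)\ge v_ku$ on $[0,\bar u_k(\tau)]$, with equality at $u=\bar u_k(\tau)$.

This covers both cost models of [1]: linear costs with varying rate limits, and increasing concave costs with constant ones.

We call $u_k$ *bang-bang with at most $N$ switches* if $u_k=\bar u_k1_E$, where the indicator $1_E$ has at most $N$ jumps in $(0,T)$.

### D. Objective

Let $\mathcal R$ be the set of all states (1), with the budget ignored. Its diameter is at most

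$$R=T\sum_kU_k\|b_k\|.$$

**Assumption 2.** The objective $J$ is continuously differentiable. On $\mathcal R$, its gradient has norm at most $G$ and is $H$-Lipschitz.

### E. Technical Assumption

**Assumption 3.** The random vector $g\in[-1,1]^n$ has independent coordinates with densities at most $1/\sigma$, where $0<\sigma\le1$.

For example, $g$ may be uniform on $[0,\sigma]^n$, in which case an increasing objective stays increasing.

### F. Problem Statement

After $g$ is drawn, the advertiser solves

$$\max\ \{J(x^u)+\langle g,x^u\rangle:\ u\text{ feasible}\}. \tag{2}$$

A solution of (2) is within $\|g\|R$ of optimal for $J$ itself.

## IV. Results

We define the relevant parameters in §IV-A and state the main theorem in §IV-B. We then treat perturbed gains (§IV-C) and sigmoid objectives (§IV-D).

### A. Preliminaries

Decompose a gain vector along the eigenspaces of $L$:

$$b_k=b_k^0+\sum_{j=1}^{d_k}w_jq_j,\qquad Lb_k^0=0,\quad Lq_j=\xi_jq_j .$$

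Here $0<\xi_1<\dots<\xi_{d_k}$, the $q_j$ are orthonormal, and $w_j>0$. These quantities depend on $k$, and $d_k\le n-1$. The *imbalance* of the channel is

$$\Omega_k=\ln\frac{\max_jw_j}{\min_jw_j},$$

with $\Omega_k=0$ if $d_k=0$. Eigenspaces orthogonal to $b_k$ do not enter this ratio.

For a failure probability $\eta\in(0,1)$, put

$$\Lambda=3+T\|L\|,\qquad P=\frac{n+m+\Lambda+G+HR+4}{\sigma\eta},\qquad \ell=\ln P .$$

Note that $P\ge10$, and that $\|L\|$ is at most twice the largest weighted degree.

### B. Existence of Optimal Solutions and Structural Results

The first lemma is deterministic. It is proved in Appendix A.

**Lemma 1.** Under Assumptions 1 and 2, problem (2) has a solution for every $g$. Every solution $u^*$ has the following properties.

1. Any component $u_k^*$ can be replaced by a bang-bang control with at most $d_k+1$ switches, preserving feasibility and the terminal state.
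2. Let $\lambda=\nabla J(x^{u^*})+g$ and $h_k(\tau)=\langle\lambda,e^{-\tau L}b_k\rangle$. There is $\beta\ge0$ such that, for all $k$, we have $u_k^*=\bar u_k$ where $h_k>\beta v_k$, and $u_k^*=0$ where $h_k<\beta v_k$. If the budget is not exhausted, then $\beta=0$.

We now state the main theorem, which is proved in Appendix B.

**Theorem 1.** There are absolute constants $C_0$ and $C$ for which the following holds under Assumptions 1–3. Let $\kappa=1$ if $J$ is linear, and $\kappa=\lceil C_0m\ell\ln\Lambda\rceil$ otherwise. With probability at least $1-\eta$, simultaneously for all budgets and all solutions $u^*$ of (2):

1. Every channel with $d_k\ge\kappa$ is bang-bang. The other channels can be replaced, without loss of optimality, by bang-bang controls with at most $d_k+1\le\kappa$ switches.

2. The number of switches of a channel with $d_k\ge\kappa$ is at most $d_k$. It is also at most:

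   (a) in the general case,
   $$C\min\Big\{(m\ell\ln\Lambda+\Omega_k)\ln\Lambda,\ \ m\ell\ln\Lambda+\sqrt{\ell\Lambda}\Big\};$$

   (b) for linear $J$,
   $$C\min\Big\{(\ell+\Omega_k)\ln\Lambda,\ \ \ell+\sqrt{\ell\Lambda}\Big\}.$$

In particular, on this event every budget admits an optimal control that obeys (a), or (b) for linear $J$, on all channels.

We say that the data are *polynomially bounded* if $m$, $\Lambda$, $G$, $HR$, $\|b_k\|$, $1/\sigma$, and $1/\eta$ are at most $n^{O(1)}$. Then $\ell=O(\log n)$. If the horizon and the weighted degrees are also bounded, the theorem gives $O(m\log n)$ switches per channel for arbitrary gains.

**Remark 1.** For linear costs, a disciplined channel in [1] must have $(L,Lb_k)$ controllable. This never happens, since every $L^jb_k$ with $j\ge1$ is orthogonal to the all-ones vector $\mathbf 1$. Theorem 1 covers linear costs with no controllability condition.

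### C. Perturbed Channel Gains

**Proposition 1.** Suppose that the entries of the $b_k$ are independent, with densities at most $1/\sigma$. With probability at least $1-\eta$,

$$\Omega_k\le\ln\frac{2mn^{3/2}\|b_k\|}{\sigma\eta}\qquad\text{for all }k.$$

*Proof.* A unit vector $q$ has a coordinate of modulus at least $n^{-1/2}$, so $\langle q,b_k\rangle$ has density at most $\sqrt n/\sigma$. Take a union bound over the channels and an orthonormal eigenbasis. With probability at least $1-\eta$, all these inner products have modulus at least $\sigma\eta/(2mn^{3/2})$. This bounds each $w_j$ from below, and $w_j\le\|b_k\|$. ∎

Suppose such gains are independent of $g$ and the data are polynomially bounded. Conditioning on the gains, we obtain with probability at least $1-2\eta$ an optimal control with

$$O(m\log^3n)\ \text{ switches per channel, and }\ O(\log^2n)\ \text{ for linear }J.$$

No assumption on eigenvalue gaps is needed.

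Some fixed gains already satisfy $\Omega_k=O(\log n)$. For a channel that targets one agent of a vertex-transitive graph, $w_j^2$ is proportional to the multiplicity of $\xi_j$, so $\Omega_k\le\frac12\ln n$.

### D. Separable Sigmoid Objective

The voting objective of [1] is

$$J(x)=\sum_i\frac{p_i}{1+e^{-\alpha_i(x_i-\theta_i)}},\qquad 0<p_i\le1,\quad \alpha_i>0.$$

With $\alpha=\max_i\alpha_i$, it satisfies Assumption 2 for $G=\sqrt n\,\alpha$ and $H=\alpha^2$. Thus the steepness of the voting rule enters Theorem 1 only logarithmically, and the thresholds $\theta_i$ do not enter at all.

## V. Examples and Lower Bounds

Throughout this section, $T=1$, $\bar u_k\equiv1$, and $x^0=0$.

**Example 1 (the noise is needed).** Take the unweighted path and one channel with unit gain on an endpoint and zero gain elsewhere. Let $c_1$ be increasing and strictly concave, and let $r=c_1(1)/2$. Write $x^\circ$ for the terminal state of $u\equiv1/2$. Set $g=0$ and use the increasing objective

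$$J(x)=\langle\mathbf 1,x\rangle-\tfrac12\sqrt{1+\|x-x^\circ\|^2}.$$

A feasible control has $\int u\le1/2$, so $\langle\mathbf 1,x^u\rangle\le\langle\mathbf 1,x^\circ\rangle$. The replacement in Appendix A gives a feasible control that reaches $x^\circ$. Hence every optimal control reaches $x^\circ$ and has $\int u=1/2$. By strict concavity, it takes only the values $0$ and $1$.

The path has $n$ distinct eigenvalues $\xi$, and no eigenvector vanishes at an endpoint. Therefore $u-1/2$ is orthogonal to all $n$ functions $e^{-\xi\tau}$. Suppose $u$ had $s<n$ switches. A nonzero combination of $s+1$ of these functions would vanish at the switches. Having at most $s$ zeros with multiplicity, it would change sign exactly there, contradicting orthogonality.

So at least $n$ switches are needed, although $\Lambda\le7$. Inverse-polynomial noise reduces this to $O(\log n)$ with high probability. The channel is disciplined, so the example also shows that the bound $n-1$ in [1] must be raised by one.

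For the remaining examples we use a standard construction (compare [16]). Any numbers $\zeta_1\ge\dots\ge\zeta_{n-1}>0$ form the nonzero spectrum of a connected weighted graph. Indeed, let $\Pi_j$ be the Laplacian of the complete graph on the first $j+1$ agents, with weights $1/(j+1)$. The $\Pi_j$ are nested orthogonal projections of rank $j$. Hence $L=\sum_j(\zeta_j-\zeta_{j+1})\Pi_j$, with $\zeta_n=0$, has the required spectrum.

We take $c_k(u)=u$ and $r>m$, so that $\beta=0$. Every sign change of $h_k$ then forces a switch. We let $\eta=1/2$ and $g$ be uniform on $[0,\sigma]^n$. The conclusions hold for every realization of $g$ and every optimal control. All gains are orthogonal to $\mathbf 1$, so adding a multiple of $\langle\mathbf 1,x\rangle$ makes $J$ increasing on $\mathcal R$ without changing the optimizers.

**Example 2 (the order $\ell\ln\Lambda$ is attained).** Let $n$ be large and $\ln n\le\nu\le\sqrt n/4$. Put

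$$\varphi(\tau)=\int_0^n\cos(\nu\ln\xi)\,e^{-\tau\xi}\,d\xi .$$

For $n^{-1/2}\le\tau\le1$,

$$\big|\tau\varphi(\tau)-\operatorname{Re}\big(\Gamma(1+i\nu)\tau^{-i\nu}\big)\big|\le e^{-\tau n}\le e^{-4\nu}.$$

Also $|\Gamma(1+i\nu)|=(\pi\nu/\sinh\pi\nu)^{1/2}\ge2e^{-2\nu}$. Thus $\varphi$ alternates in sign, with modulus at least $e^{-2\nu}$, at $N=\lfloor\nu\ln n/(2\pi)\rfloor$ points.

By Carathéodory's theorem, the same $N$ values are taken by a sum $\sum_j\alpha_je^{-\xi_j\tau}$ with at most $N+1$ distinct exponents in $(0,n]$ and $\sum_j|\alpha_j|\le n$. Realize these exponents as eigenvalues, and set the remaining nonzero eigenvalues equal to $n$. Take

$$b_1=\sum_jq_j,\qquad J(x)=\sum_j\alpha_j\langle q_j,x\rangle,\qquad\sigma=\frac{e^{-2\nu}}{2n}.$$

The noise changes $h_1$ by at most $n\sigma$, so the signs persist. Here $\Omega_1=0$, $\Lambda=n+3$, and $\ell=\Theta(\nu)$. There are at least $N-1\ge c\,\ell\ln\Lambda$ switches. For $\nu=\ln n$, the data are polynomially bounded and the count is of order $\log^2n$.

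**Example 3 (the order $\sqrt{\ell\Lambda}$ is attained).** Let $d=n-2$ be large, $\ln d\le\nu\le d$, and $\theta=\sqrt{\nu/d}$. Give $q_j$ the eigenvalue $j+1$ for $0\le j\le d$, and take

$$b_1=2^{-d}\sum_j\binom djq_j,\qquad J(x)=\sum_j\cos(j\theta)\langle q_j,x\rangle,\qquad\sigma=e^{-\nu}/n.$$

With $y=e^{-\tau}$,

$$\big|2^de^{\tau}h_1(\tau)-\operatorname{Re}(1+ye^{i\theta})^d\big|\le\|g\|(1+y)^d\le e^{-\nu}(1+y)^d.$$

On the other hand,

$$|1+ye^{i\theta}|^d\ge(1+y)^d\cos^d(\theta/2)\ge e^{-\nu/4}(1+y)^d.$$

The argument of $(1+ye^{i\theta})^d$ has derivative at least $d\sin\theta/4$ on $1/e\le y\le1$. Hence $h_1$ has at least $c\,d\theta=c\sqrt{\nu d}$ sign changes. Since $\ell=\Theta(\nu)$ and $\Lambda=d+4$, there are at least $c\sqrt{\ell\Lambda}$ switches.

**Example 4 (the number of channels matters).** Let $m\ge3$ and $n=2m-1$. For $j<m$, let $\xi_j=6mj$ be a double eigenvalue with orthonormal eigenvectors $q_j,q_j'$. Put $a_j=\int_0^1e^{-\xi_j\tau}d\tau$, $\varepsilon_j=e^{-3(m-j)^2}$, and

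$$b_j=4q_j\quad(j<m),\qquad b_m=\sum_{j<m}(q_j+\varepsilon_jq_j'),$$

$$J(x)=\sum_{j<m}\Big[(-1)^j\langle q_j',x\rangle-\tfrac12\big(\langle q_j,x\rangle-2a_j\big)^2\Big].$$

Take $\sigma=1/(24m^2n)$, so that $\|g\|<a_j$ for all $j$.

Channel $j<m$ affects only $\langle q_j,x\rangle$, to which it can add any amount in $[0,4a_j]$. Channel $m$ adds an amount in $[0,a_j]$. At an optimum, this coordinate therefore equals its unconstrained maximizer $2a_j+\langle g,q_j\rangle$, and $\langle\lambda,q_j\rangle=0$. It follows that

$$h_m(\tau)=\sum_{j<m}\varepsilon_j\big((-1)^j+\langle g,q_j'\rangle\big)e^{-\xi_j\tau}.$$

At $\tau=1-i/m$, the weights $\varepsilon_je^{-\xi_j\tau}$ are proportional to $e^{-3(j-i)^2}$, so term $i$ determines the sign. Channel $m$ has at least $m-2$ switches, although $\Omega_m\le1$ and $\ell=O(\log m)$.

## VI. Extension to Asymmetric Interaction Weights

Suppose a directed Laplacian is diagonalizable with real spectrum. Write $L=W^{-1}\tilde LW$, where $\tilde L$ is symmetric positive semidefinite, $\|W\|=1$, and $\|W^{-1}\|=\chi$. Then Theorem 1 holds with $\Lambda$, $d_k$, and $\Omega_k$ computed from $\tilde L$ and $Wb_k$, and with $P$ replaced by $\chi^2P$.

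To see this, use the state $Wx$. The appendices need only that the system matrix is symmetric positive semidefinite. The gradient and the noise grow by at most a factor $\chi$, and $HR$ grows by at most $\chi^2$. The new noise $W^{-\top}g$ need not have independent coordinates. However, independence is used only in (4) below. That estimate applies with $MW^{-\top}$ in place of $M$, because $W^{-\top}W^{-1}\succeq I$.

This includes all weights with $\pi_ia_{ij}=\pi_ja_{ji}$ for a positive vector $\pi$, where one can take $\chi^2=\max_i\pi_i/\min_i\pi_i$.

Some spectral restriction is necessary. On the directed three-cycle, with $0\ne b_1\perp\mathbf 1$, a linear objective, and a slack budget, $h_1$ is almost surely a nonzero damped sinusoid. The number of switches then grows linearly in $T$, as in [6].

## VII. Summary and Discussion

Optimal campaigns can require as many switches as there are agents, but with few channels and evenly excited modes such instances are fragile. For polynomially bounded data, inverse-polynomial noise in the objective and the gains reduces the count to $O(m\log^3n)$ per channel. Both bounds of Theorem 1 for linear objectives have the right order in the ranges of Examples 2 and 3.

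For nonlinear objectives with fixed $m$ and $\Omega_k=O(\ell)$, our upper bound is of order $\ell\ln^2\Lambda$, while Example 2 gives $\ell\ln\Lambda$. We have not closed this gap. The extra factor arises because the proof allows the optimizer to spend all of its freedom on each time scale separately.

## Appendix A: Proof of Lemma 1

Write $D=d/d\tau$. We use two classical facts in the appendices.

* **Rolle's theorem.** If $f$ has at least $Z$ zeros in an interval and $\zeta$ is real, then $(D+\zeta)f=e^{-\zeta\tau}D(e^{\zeta\tau}f)$ has at least $Z-1$ zeros there. In particular, a nonzero real exponential sum with $s$ terms has at most $s-1$ real zeros, with multiplicity.
* **Jensen's bound.** If $F$ is entire and has at least $Z$ zeros in $|z-z_0|\le\rho/2$, then $|F(z_0)|\le2^{-Z}\max_{|z-z_0|\le\rho}|F(z)|$.

Consider the relaxed problem with budget constraint $\sum_kv_k\int u_k\le r$. By Assumption 1, its feasible set contains the original one. That set is convex and weak* compact, and $u\mapsto x^u$ is weak* continuous. So the relaxed problem has a solution.

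Fix a channel $k$ and a control $u_k$. As $w$ ranges over $0\le w\le\bar u_k$, the vectors

$$\Big(\int_0^Te^{-\zeta\tau}w(\tau)\,d\tau\Big)_{\zeta\in\{-1,0,\xi_1,\dots,\xi_{d_k}\}}$$

form a compact convex set. Among its points that share their last $d_k+1$ coordinates with the point of $u_k$, choose one with the largest first coordinate.

This is a boundary point, so it has a supporting hyperplane. A control $w$ that realizes it therefore maximizes $\int\varphi w$ for some nonzero exponential sum $\varphi$ with at most $d_k+2$ terms. Hence $w=\bar u_k1_{\{\varphi>0\}}$, which has at most $d_k+1$ switches. It makes the same contribution to (1) as $u_k$, and

$$\int c_k(w)=v_k\int w=v_k\int u_k\le\int c_k(u_k).$$

Applying this replacement to all channels of a relaxed solution gives a feasible control with the same value. This proves existence and part 1. It also shows that every solution $u^*$ of (2) solves the relaxed problem.

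The relaxed feasible set is convex, so $u^*$ maximizes the linearization $\langle\lambda,x^u\rangle$ over it. The control $u=0$ meets the budget strictly. By Lagrange duality, there is $\beta\ge0$, satisfying complementary slackness, such that $u^*$ maximizes $\sum_k\int(h_k-\beta v_k)u_k$ subject only to the rate limits. This is part 2. ∎

## Appendix B: Proof of Theorem 1

Rescale time so that $T=1$, replacing $L,b_k,c_k$ by $TL,Tb_k,Tc_k$. This preserves $\Lambda$, $R$, and $\Omega_k$. All eigenvalues now lie in $[0,\Lambda]$.

Let $K=\lceil\log_2\Lambda\rceil$. Let $\mathcal I$ consist of $[0,2^{-K}]$ and the intervals $[2^{-i},2^{1-i}]$ for $i\in[K]$.

We first show that the optimizer cannot cancel the noise in $\kappa$ prescribed directions. We then show, in two ways, that many switches would force such a cancellation.

### 1) The reachable set has small entropy

**Lemma 2.** There are an absolute constant $C_0$ and a set $\mathcal N\subset\mathcal R$ with $\ln|\mathcal N|\le C_0m\ell^2\ln\Lambda$ such that each point of $\mathcal R$ is within $P^{-10}R$ of $\mathcal N$.

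*Proof.* Let $I\in\mathcal I$ have center $\tau_I$ and half-length $\rho_I$. The disc $|z-\tau_I|\le3\rho_I$ lies in $\operatorname{Re}z\ge-1/\Lambda$, where $\|e^{-zL}\|\le e$. Cauchy's estimates give, on $I$,

$$e^{-\tau L}b_k=\sum_{s\ge0}\Big(\frac{\tau-\tau_I}{\rho_I}\Big)^sz_{k,I,s},\qquad\|z_{k,I,s}\|\le e\,3^{-s}\|b_k\|.$$

Put $\varepsilon=P^{-11}$ and $s_0=\lceil11\ell\rceil$, so that $3^{-s_0}\le\varepsilon$. For $s<s_0$, the moment $\int_I((\tau-\tau_I)/\rho_I)^su_k\,d\tau$ has modulus at most $U_k|I|$. Divide its range into at most $P^{12}$ cells of length at most $\varepsilon U_k|I|$.

Classify controls by the cells of all these moments. Two controls in one class have terminal states within

$$\tfrac{3e}2(\varepsilon+3^{-s_0})R\le P^{-10}R$$

of each other. There are at most $P^{12ms_0(K+1)}$ classes. Take one terminal state from each nonempty class. ∎

We use this $C_0$ in the definition of $\kappa$, and set $\delta=P^{-8}$. Call a $\kappa\times n$ matrix $M$ a *test matrix* if $\det(MM^\top)\ge1$ and its rows have norm at most $\sqrt n$.

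**Lemma 3.** Let $\mathcal M$ be a deterministic family of at most $P^{4\kappa}$ test matrices. With probability at least $1-\eta$,

$$\|M(\nabla J(x)+g)\|_\infty>\delta\qquad\text{for all }M\in\mathcal M\text{ and all }x\in\mathcal R. \tag{3}$$

*Proof.* By the Cauchy–Binet formula, a test matrix has a $\kappa\times\kappa$ minor of modulus at least $n^{-\kappa/2}$. Condition on the coordinates of $g$ outside this minor. Then $Mg$ has density at most $(\sqrt n/\sigma)^\kappa$. For every fixed $y\in\mathbb R^\kappa$, it follows that

$$\Pr\big(\|y+Mg\|_\infty\le2\delta\big)\le(4\delta\sqrt n/\sigma)^\kappa\le P^{-6\kappa}. \tag{4}$$

If $J$ is linear, let $\mathcal N$ be a single point of $\mathcal R$. Otherwise take $\mathcal N$ from Lemma 2. In both cases $|\mathcal N|\le P^\kappa$, and every $x\in\mathcal R$ has some $x'\in\mathcal N$ with $\|\nabla J(x)-\nabla J(x')\|\le P^{-9}$.

A failure of (3) at $x$ then gives $\|M(\nabla J(x')+g)\|_\infty\le2\delta$. By a union bound, the probability of any failure is at most $P^{4\kappa}P^\kappa P^{-6\kappa}\le\eta$. ∎

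### 2) Many zeros force near-orthogonality

**Lemma 4.** Let $0<\xi_1<\dots<\xi_d$, let $w_1,\dots,w_d>0$ have ratios at most $e^\Omega$, and let $a>0$ and $\kappa\in[d]$. There is a $\kappa$-dimensional subspace $V\subset\mathbb R^d$, depending only on these data, with the following property. If $y_0\in\mathbb R$, $y\in\mathbb R^d$, and

$$\psi(\tau)=y_0+\sum_{j=1}^dy_jw_je^{-\xi_j\tau}$$

has at least $Z$ zeros in $[a,2a]$, then every unit vector $v\in V$ satisfies

$$|\langle y,v\rangle|\le d\,e^{35\kappa+9\Omega}\,2^{-Z}\|y\|.$$

The proof is in Appendix C.

### 3) The family of test matrices

Fix a channel with $d=d_k\ge\kappa$. Identify $\mathbb R^d$ isometrically with the span of $q_1,\dots,q_d$ in $\mathbb R^n$. We define matrices of two types.

*Type I.* For each interval $[a,2a]\in\mathcal I$, take a matrix whose rows are an orthonormal basis of the subspace in Lemma 4. For the remaining interval $[0,a]$, where $a=2^{-K}$, do the same after translating it to $[a,2a]$. The translation replaces $w_j$ by $w_je^{a\xi_j}$, which increases the imbalance by at most $1$.

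*Type II.* For $S\subset[d]$ with $|S|<\kappa$, define

$$a_j^S=w_j\xi_j\prod_{i\in S}(\xi_j-\xi_i),\qquad\mu_S(\tau)=\max_j|a_j^S|e^{-\xi_j\tau}>0.$$

Let $j_S(\tau)$ be the smallest index attaining the maximum. It lies outside $S$. Let $\mathcal G$ be the set of centers of the dyadic subintervals of $[0,1]$ of length at least $1/(2\Lambda)$. Then $|\mathcal G|\le4\Lambda\le P^2$.

Given $(\tau_1,\dots,\tau_\kappa)\in\mathcal G^\kappa$, set $S_1=\emptyset$, $j_i=j_{S_i}(\tau_i)$, and $S_{i+1}=S_i\cup\{j_i\}$. Form the matrix whose $i$-th row is

$$\Big(\frac{a_j^{S_i}e^{-\xi_j\tau_i}}{\mu_{S_i}(\tau_i)}\Big)_{j\in[d]}.$$

Its entries have modulus at most $1$. Its columns $j_1,\dots,j_\kappa$ form a triangular matrix with diagonal entries $\pm1$. By the Cauchy–Binet formula, it is a test matrix.

Over all channels, there are at most $m(K+1+P^{2\kappa})\le P^{4\kappa}$ matrices of the two types. None depends on $g$ or on the budget. From now on we work on the event (3) for this family.

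Let $u^*$ be any solution of (2), for any budget, and take $\lambda$ and $\beta$ from Lemma 1. Then $\|\lambda\|\le P$, and $\|M\lambda\|_\infty>\delta$ for every matrix $M$ in the family. With $y_j=\langle\lambda,q_j\rangle$, the switching function of our channel is

$$\psi(\tau)=h_k(\tau)-\beta v_k=y_0+\sum_{j=1}^dy_jw_je^{-\xi_j\tau}$$

for some real $y_0$. It suffices to bound its zeros in $[0,1]$.

### 4) The bound in terms of the imbalance

Suppose $\psi$ has at least $Z$ zeros in some $I\in\mathcal I$. Lemma 4 and the Type I matrix of $I$ give

$$P^{-8}<n\,e^{35\kappa+9(\Omega_k+1)}\,2^{-Z}P.$$

Thus $Z\le C(\kappa+\ell+\Omega_k)$. In particular $\psi\not\equiv0$, so it has at most $d_k$ zeros. Summing over $\mathcal I$,

$$\#\{\tau\in[0,1]:\psi(\tau)=0\}\le C(\kappa+\ell+\Omega_k)\ln\Lambda. \tag{5}$$

### 5) The bound for arbitrary imbalance

Put $f_S(\tau)=\sum_jy_ja_j^Se^{-\xi_j\tau}$. We claim that some $S$ with $|S|<\kappa$ satisfies

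$$|f_S(\tau)|>\delta\mu_S(\tau)\qquad\text{for all }\tau\in\mathcal G. \tag{6}$$

Otherwise, we could choose $\tau_1,\dots,\tau_\kappa$ in turn so that $|f_{S_i}(\tau_i)|\le\delta\mu_{S_i}(\tau_i)$. The resulting Type II matrix would have $\|M\lambda\|_\infty\le\delta$, a contradiction.

Fix such an $S$. Since $f_S=(-D)\prod_{i\in S}(-D-\xi_i)\psi$, Rolle's theorem shows that $\psi$ has at most $\kappa$ more zeros in $[0,1]$ than $f_S$.

Let $X(\tau)=\xi_{j_S(\tau)}$ for $\tau\in\mathbb R$. The number $-X(\tau)$ is a subgradient of the convex function $\ln\mu_S$. So $X$ is nonincreasing, with values in $[0,\Lambda]$. Call a dyadic subinterval of $[0,1]$ with center $\tau_0$ and length $\rho$ *bad* if

$$\rho\,\big(X(\tau_0-\rho)-X(\tau_0+\rho)\big)>\ell,$$

and *good* otherwise.

For fixed $\rho$, the intervals $[\tau_0-\rho,\tau_0+\rho]$ split into two non-overlapping families. Hence at most $\min\{1/\rho,\ 2\Lambda\rho/\ell\}$ intervals of length $\rho$ are bad. Summing over dyadic $\rho$, there are at most $C\sqrt{\Lambda/\ell}$ bad intervals in all. Each has length greater than $1/\Lambda$.

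Starting from $[0,1]$, bisect bad intervals until none remains. This gives at most $1+C\sqrt{\Lambda/\ell}$ good intervals, all with centers in $\mathcal G$.

Consider one of them. For $|\tau-\tau_0|\le\rho$,

$$\mu_S(\tau)\le\mu_S(\tau_0)\,e^{-X(\tau)(\tau-\tau_0)}\le\mu_S(\tau_0)\,e^{\ell-X(\tau_0)(\tau-\tau_0)}.$$

Therefore the entire function

$$F(z)=\frac{f_S(z)\,e^{X(\tau_0)(z-\tau_0)}}{\mu_S(\tau_0)}$$

has modulus at most $\sqrt n\,\|\lambda\|e^\ell\le P^3$ on $|z-\tau_0|\le\rho$. By (6), $|F(\tau_0)|>P^{-8}$. Jensen's bound allows at most $11\ell/\ln2$ zeros in the interval. Summing over the good intervals,

$$\#\{\tau\in[0,1]:\psi(\tau)=0\}\le\kappa+C\big(\ell+\sqrt{\ell\Lambda}\big). \tag{7}$$

By part 2 of Lemma 1, $u_k^*$ is bang-bang and switches only at zeros of $\psi$. Substituting the two values of $\kappa$ into (5) and (7) proves 2(a) and 2(b). Channels with $d_k<\kappa$ are covered by part 1 of Lemma 1. ∎

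## Appendix C: Proof of Lemma 4

Rescale $\tau$ and the exponents so that $[a,2a]=[4,8]$. Choose $S\subset[d]$ with $|S|=\kappa$ to maximize

$$\prod_{i\in S}w_i\xi_ie^{-\xi_i}\prod_{i,l\in S,\ i<l}|\xi_i-\xi_l|.$$

Fix $i\in S$. Let $Y_i=\{0\}\cup\{\xi_l:l\in S\setminus\{i\}\}$, a set of $\kappa$ nodes, and define

$$A_i(\xi)=\prod_{\zeta\in Y_i}\frac{\xi-\zeta}{\xi_i-\zeta},\qquad B_i(\xi)=\prod_{\zeta\in Y_i,\ \zeta\le\xi_i-\kappa}\frac{\xi-\zeta}{\xi_i-\zeta},\qquad Q_i=A_iB_i^9.$$

The factor $A_i$ isolates $\xi_i$ among the selected exponents. The factor $B_i^9$ suppresses exponents far below $\xi_i$, which could otherwise dominate as $\tau$ grows.

For $j\in[d]$, write $t=\xi_j-\xi_i$. We need three estimates.

First, exchanging $i$ for $j\notin S$ cannot increase the maximized product. This gives

$$\frac{w_j}{w_i}|A_i(\xi_j)|\le e^{t}. \tag{8}$$

The inequality also holds for $j\in S$, since $A_i(\xi_i)=1$ and $A_i$ vanishes at the other selected exponents.

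Second, each denominator in $B_i$ is at least $\kappa$, so

$$|B_i(\xi_j)|\le(1+|t|/\kappa)^\kappa. \tag{9}$$

Third, suppose $t\le-2\kappa$. Every node omitted from $B_i$ lies to the right of $(\xi_i+\xi_j)/2$, so its factor in $A_i(\xi_j)$ has modulus at least $1$. With (8), this gives

$$|B_i(\xi_j)|\le|A_i(\xi_j)|\le e^{\Omega+t}. \tag{10}$$

Now define

$$\gamma_{ij}(z)=\frac{w_j}{w_i}\,Q_i(\xi_j)\,e^{-tz}.$$

On the strip $2\le\operatorname{Re}z\le10$ there are three cases.

**I)** If $t\ge0$, use (8), (9), and the inequality $1+s\le9e^{s/9}$. They give $|\gamma_{ij}(z)|\le e^t\cdot9^{9\kappa}e^t\cdot e^{-2t}=9^{9\kappa}$.

**II)** If $-2\kappa<t<0$, then (8) and (9) give $|\gamma_{ij}(z)|\le e^t\,3^{9\kappa}e^{-10t}\le3^{9\kappa}e^{18\kappa}$.

**III)** If $t\le-2\kappa$, then (8) and (10) give $|\gamma_{ij}(z)|\le e^te^{9\Omega+9t}e^{-10t}=e^{9\Omega}$.

In every case $|\gamma_{ij}(z)|\le e^{28\kappa+9\Omega}$. Since $Q_i(0)=0$, the operator $Q_i(-D)$ annihilates the constant $y_0$. Thus

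$$F_i(z):=\frac{e^{\xi_iz}}{w_i}\,\big(Q_i(-D)\psi\big)(z)=\sum_{j=1}^dy_j\gamma_{ij}(z),$$

and $|F_i|\le\sqrt d\,\|y\|\,e^{28\kappa+9\Omega}$ on the disc $|z-6|\le4$.

The polynomial $Q_i$ has real roots and degree at most $10\kappa$. By Rolle's theorem, $F_i$ has at least $Z-10\kappa$ zeros in $[4,8]$. Jensen's bound gives

$$|F_i(6)|\le2^{10\kappa-Z}\sqrt d\,\|y\|\,e^{28\kappa+9\Omega}\le\sqrt d\,e^{35\kappa+9\Omega}\,2^{-Z}\|y\|. \tag{11}$$

Finally, let $\gamma_i=(\gamma_{ij}(6))_{j\in[d]}$ and $V=\operatorname{span}\{\gamma_i:i\in S\}$. These vectors do not depend on $y$, $y_0$, or the zeros of $\psi$. Their restrictions to the coordinates in $S$ form the identity matrix, so $\dim V=\kappa$.

If $v=\sum_{i\in S}\alpha_i\gamma_i$ is a unit vector, then $\alpha$ is the restriction of $v$ to $S$, and hence $\|\alpha\|\le1$. Since $\langle y,\gamma_i\rangle=F_i(6)$, inequality (11) gives

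$$|\langle y,v\rangle|\le\sqrt\kappa\,\max_{i\in S}|F_i(6)|\le d\,e^{35\kappa+9\Omega}\,2^{-Z}\|y\|.\qquad∎$$
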